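# Differential Identifiability with Few Dummy Records: Optimal Worst-Case Error for Many Queries on Large Databases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

$\rho$-Differential identifiability limits the confidence with which an adversary who knows all but one record can name that record among $m$ equally likely candidates. The known general mechanisms obtain this guarantee from differential privacy, which is costly when there are many queries. We obtain it directly. Let $k=\lceil 1/\rho\rceil$, and measure error in units of the sensitive range. If records are distinct, any number of queries can be answered with error at most $(k-1)/2$. If values may repeat and $m\ge 10^7k$, expected error $k\ln\ln(m/k)+2$ suffices. For fixed $\rho$ and large databases, we determine the optimal worst-case error over all mechanisms: it tends to $(k-1)/2$ in the first case, and is $\frac{\ln\ln m-\ln\ln\ln m}{2\ln(k/(k-1))}+O_\rho(1)$ in the second. In that second case, for $\rho\le1/2$, the route through differential privacy requires error $\Omega(\sqrt{m/\rho})$.

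### Categories and Subject Descriptors

K.4.1 [**Public Policy Issues**]: Privacy

### General Terms

Security, Theory

### Keywords

Differential Identifiability; Query Release; Lower Bounds

## 1. INTRODUCTION

A data mining result is rarely a single number. A model or a set of tables may contain thousands of statistics, and a privacy mechanism must protect individuals against all of them together. How much accuracy does this cost when the goal is to prevent identification?

Lee and Clifton [11] formalized that goal as *$\rho$-differential identifiability*. An adversary knows every record but one and regards $m$ candidates for the last record as equally likely. No output may raise the probability of a candidate above $\rho$. Their main theorem states that Laplace noise of scale $\mathcal S(f)/\epsilon$ suffices, where $\mathcal S(f)$ is the sensitive range of the query and

$$\epsilon=\ln\frac{(m-1)\rho}{1-\rho}. \tag{1}$$

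This is the Laplace mechanism for $\epsilon$-differential privacy [5]. For $d$ queries its scale grows by a factor of up to $d$. Any better $\epsilon$-differentially private mechanism can be substituted, but we show that all of them remain far from optimal when there are many queries.

Lee and Clifton use two models. Their definition treats records as *distinct* individuals, while their experiments allow *repeated* values. We treat both. Let $n$ be the database size, let $k=\lceil1/\rho\rceil$, and scale the queries so that $\mathcal S(f)=1$.

- **Distinct records.** Every query can be answered with error at most $(k-1)/2$, simultaneously and with probability one (Theorem 1). For fixed $\rho$, this constant is optimal as $n\to\infty$ (Theorem 3).
- **Repeated values.** This case needs a new noise distribution and is our main result. For $m\ge10^7k$, the expected maximum error is at most $k\ln\ln(m/k)+2$ (Theorem 2). If $\rho\le1/2$, $m/k$ is large and $n\ge m\ln^2m$, no mechanism improves on this by more than a constant factor. For fixed $\rho$ and such $n$, our upper and lower bounds agree up to an additive constant (Theorem 4).
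- **Separation.** For $\rho\le1/2$, every $\epsilon$-differentially private mechanism has worst-case error $\Omega(\sqrt{m/\rho})$ with repeated values, when $m/\rho$ is large and $n\ge8m$. A similar bound holds for distinct records (Theorem 5).
- **Any given number of queries.** Suppose records are distinct, $\rho\le1/2$, and $\rho n$ and $\rho m$ are at least a fixed power of the universe size. We then determine the optimal error for every $d\ge1$, up to constant factors (Theorem 6). For few queries, known differentially private noise attains it. Our gain begins at $d$ of order $k\epsilon$.

These results concern the definition exactly as stated. Our mechanisms are not differentially private, and their intermediate output contains almost the whole database. They therefore also show how much the definition permits, a point we return to in Section 7.

## 2. RELATED WORK

Lee and Clifton [11] observed that $\epsilon$-differential privacy, with $\epsilon$ as in (1), implies $\rho$-differential identifiability. Li et al. [12] placed both notions in the framework of membership privacy. The strongest general bounds we know of come from that implication. Staircase noise [7] has error $O(e^{-\epsilon/2})$ for one query, and the $K$-norm mechanism [9] has maximum error $d/\epsilon$ for $d$ queries. Recent work gives better rates for large families of statistical queries [6]. All of these are subject to Theorem 5.

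Pointwise maximal leakage [15] also compares posterior and prior probabilities. Differential identifiability says that the leakage about the missing record, given the others and under a uniform prior, is at most $\ln(\rho m)$. Zhao, Saeidian and Oechtering [17] give tight leakage bounds for linear queries, but keep independent Laplace noise. Work on reconstruction by informed adversaries [1] bounds an overall success probability instead of every posterior. Margaryan and Gupta [13] reduce noise in that setting by protecting only nearby replacements.

Hiding a record among $k$ alternatives is an old idea. It underlies $k$-anonymity [16], dummy locations [10] and plausible deniability [3]. The mechanism of Theorem 1 is an elementary use of it. The new parts are the construction for repeated values, where ordinary dummies fail, and the lower bounds against all mechanisms.

We borrow several tools. Our estimator is McShane's extension formula [14]. Our noise restricts a form of geometric noise [8] to a special support. The invariant defining that support, and the strategy behind the matching lower bound, are in the spirit of cup games [2, 4]. Theorems 5 and 6 use packing arguments in the style of [9].

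## 3. PRELIMINARIES

### 3.1 Notation

Let $U$ be a universe of size $N$. A database is a histogram $x\in\mathbb N^U$ with $n$ records, and $e_i$ denotes one record of value $i$. In the *distinct model*, all entries of $x$ are 0 or 1, and $m=N-n+1$. In the *repeated model*, entries are unrestricted, and $m=N$.

For an integer vector $v$, let $v^+$ and $v^-$ be its positive and negative parts. For nonnegative $v$, let $|v|$ be the sum of its entries. Then $\operatorname{dist}(x,x')=|(x-x')^+|$ is the number of replacements needed to turn $x$ into $x'$. Throughout, $1/m<\rho<1$. Table 1 lists the derived parameters.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\mathcal X$ | Set of databases of size $n$ |
| $k$ | $\lceil1/\rho\rceil$, so $2\le k\le m$ |
| $\theta$ | $1-1/k$ |
| $\gamma$ | $e^{-\epsilon}=(1/\rho-1)/(m-1)$, so $\gamma<1$ and $\gamma\le k/m$ |
| $\Phi(m)$ | $(\ln\ln m-\ln\ln\ln m)/(2\ln(1/\theta))$ |

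### 3.2 Adversary Model

The adversary knows a database $y$ of size $n-1$. The possible worlds are the $m$ databases of the form $y+e_j$, with a uniform prior. Functions on $\mathcal X$ are taken to be zero on vectors outside $\mathcal X$.

DEFINITION 1 (DIFFERENTIAL IDENTIFIABILITY). *A function $p:\mathcal X\to[0,\infty)$ is* admissible *if, for all $y$ and $i$,*

$$p(y+e_i)\le\rho\sum_j p(y+e_j). \tag{2}$$

*A mechanism $\mathcal M$ satisfies $\rho$-differential identifiability if $x\mapsto\Pr[\mathcal M(x)\in E]$ is admissible for every event $E$.*

By Bayes' rule, this is the posterior bound of [11]. It is preserved by post-processing. For discrete outputs it suffices to check single outputs. It follows from $\epsilon$-differential privacy because $1+(m-1)\gamma=1/\rho$.

### 3.3 Problem Statement

A query is any function $f:\mathcal X\to\mathbb R^d$, viewed as $d$ real queries. Its *sensitive range* $\mathcal S(f)$ is the maximum of $\|f(x)-f(x')\|_\infty$ over databases at distance one. The *error* of an answer $R$ is $\|R-f(x)\|_\infty$.

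DEFINITION 2 (OPTIMAL WORST-CASE ERROR). *Let*

$$\mathcal E_d=\sup_{f:\ \mathcal S(f)\le1}\ \inf_{\mathcal M}\ \max_{x\in\mathcal X}\ \mathbb E\|\mathcal M(x)-f(x)\|_\infty,\qquad \mathcal E=\sup_d\mathcal E_d,$$

*where $f$ has $d$ coordinates and $\mathcal M$ ranges over all $\rho$-differentially identifiable mechanisms.*

## 4. ACHIEVING DIFFERENTIAL IDENTIFIABILITY

### 4.1 Answering Queries from a Padded Database

Both mechanisms draw a single vector $B=x+Z$, where the entries of the integer vector $Z$ sum to a fixed number $T\ge0$. Positive entries of $Z$ are dummy records, and negative entries are deletions. Each real query $f$ is then answered by

$$\hat f(B)=\min_{x'\in\mathcal X}\Big\{f(x')+\mathcal S(f)\big(T/2+|(x'-B)^+|\big)\Big\}. \tag{3}$$

LEMMA 1. *For every real query $f$, we have $|\hat f(B)-f(x)|\le\mathcal S(f)\,(T/2+|Z^-|)$.*

PROOF. Taking $x'=x$ bounds $\hat f(B)$ from above. For the other direction, every $x'\in\mathcal X$ satisfies

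$$\operatorname{dist}(x,x')\le|(x-B)^+|+|(B-x')^+|=|Z^-|+T+|(x'-B)^+|.$$

Substituting $f(x')\ge f(x)-\mathcal S(f)\operatorname{dist}(x,x')$ into (3) gives the claim. □

The bound holds for all queries at once, so they may be chosen adaptively. The minimization can also be avoided. For the count of a set $A\subseteq U$, the answer $\sum_{i\in A}B_i-T/2$ has error at most $T/2+|Z^-|$. For a general query, one can evaluate $f$ on any database $x'\le B^+$. Such a database is within distance $|Z^+|=T+|Z^-|$ of $x$, so this at most doubles the bound.

### 4.2 Distinct Records

Let $Z$ be a uniformly random set of $k-1$ of the $m-1$ individuals outside $x$. A set $B$ of size $n+k-1$ then has probability $1/\binom{m-1}{k-1}$ under every database it contains, and probability zero under all others.

If $y\le B$, exactly $k$ possible worlds are contained in $B$. Otherwise none is. Since $k\rho\ge1$, inequality (2) holds. Together with Lemma 1, this proves:

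THEOREM 1. *In the distinct model, adding $k-1$ random dummies satisfies $\rho$-differential identifiability. With probability one, (3) answers every query $f$ with error at most $\frac{k-1}{2}\mathcal S(f)$.*

### 4.3 Repeated Values

With repeated values, this mechanism fails. If every dummy happens to equal the missing record $i$, the adversary sees $B-y=(T+1)e_i$ and is certain. Requiring distinct dummies does not help, since the missing record may then be the only repeated value in $B-y$.

Some deletions must therefore be allowed. Allowing them freely, with weight $\gamma$ each, gives a differentially private mechanism, which is too noisy by Theorem 5. We allow them only when the dummies are concentrated on few values.

For $v\in\mathbb N^U$, let $\tau_s(v)$ be the sum that remains after the $s$ largest entries are discarded.

DEFINITION 3 (STEEP VECTOR). *A vector $v\in\mathbb N^U$ is* steep *if $\tau_s(v)\le\theta^s|v|$ for every integer $s\ge0$.*

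The largest of at most $k$ nonnegative numbers is at least a $1/k$ fraction of their sum. Hence

$$\tau_{s+1}(v)\le\theta\,\tau_s(v)\quad\text{if $v$ has at most $s+k$ nonzero entries.} \tag{4}$$

In particular, every vector with at most $k$ nonzero entries is steep.

LEMMA 2. *Let $w\in\mathbb N^U$ have $\sigma\ge k$ nonzero entries. Suppose that $w$ is steep, or that $w-e_i$ is steep for some $i$ with $w_i\ge1$. Then $w-e_j$ is steep for at least $k$ indices $j$ with $w_j\ge1$.*

PROOF. Either hypothesis gives $\tau_s(w)-1\le\theta^s(|w|-1)$ for all $s$. In the second case this uses $\tau_s(w)\le\tau_s(w-e_i)+1$.

Sort the nonzero entries of $w$ from largest to smallest, and let $j$ be any of the last $k$ positions. For $s\le\sigma-k$, position $j$ is not among the first $s$, so

$$\tau_s(w-e_j)\le\tau_s(w)-1\le\theta^s|w-e_j|.$$

For larger $s$, apply (4) to $w-e_j$ repeatedly, starting from $s=\sigma-k$. □

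We draw $Z$, independently of $x$, with probability proportional to

$$g(z)=\begin{cases}\gamma^{|z^-|}&\text{if $\sum_i z_i=T$, and $z\ge0$ or $z^+$ is steep,}\\ 0&\text{otherwise.}\end{cases} \tag{5}$$

The number of vectors with sum $T$ and $|z^-|=u$ is bounded by a polynomial in $u$, so $g$ is summable.

**Privacy.** Fix $y$ and an output $B$, and put $W=B-y$. The likelihood of world $j$ is proportional to $g(W-e_j)$. The entries of $W$ sum to $T+1$, so $W^+$ has $\sigma\ge1$ nonzero entries. Let $u=|W^-|$.

If $W_j>0$, then $W-e_j$ has positive part $W^+-e_j$ and $u$ deletions. Otherwise it has positive part $W^+$ and $u+1$ deletions. Thus every weight $g(W-e_j)$ is at most $\gamma^u$. It suffices to show that the weights all vanish or sum to at least $\gamma^u/\rho$. There are three cases.

1. If $\sigma<k$, all these positive parts are steep. The sum is $\sigma\gamma^u+(m-\sigma)\gamma^{u+1}\ge\gamma^u(1+(m-1)\gamma)=\gamma^u/\rho$.
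2. If $\sigma\ge k$ and $u=0$, then $W-e_j\ge0$ for $\sigma$ indices $j$. Each has weight 1, so the sum is at least $k\ge1/\rho$.
3. If $\sigma\ge k$, $u\ge1$ and some weight is nonzero, then $W^+$ satisfies the hypothesis of Lemma 2. At least $k$ weights equal $\gamma^u$.

This proves (2) for every $T\ge0$.

**Accuracy.** Let $L=\ln(m/k)$. Take an integer $0\le s\le\min\{T,m\}$ and a number $\nu\ge e^{L\theta^s}$ with $8\nu k\le m$.

A steep vector of sum $\mu$ is specified by three pieces of data:

- the positions of its $s$ largest entries, with $\binom ms$ choices;
- the values of those entries, with at most $\binom{\mu+s}{s}\le2^{\mu+s}$ choices;
- the remaining vector, whose sum is at most $\theta^s\mu$.

The number of choices for the remaining vector is at most

$$(m/k)^{\theta^s\mu}\sum_{v\in\mathbb N^U}(k/m)^{|v|}=e^{L\theta^s\mu}(1-k/m)^{-m}\le\nu^\mu e^{2k}.$$

Here we used $1/(1-\xi)\le e^{2\xi}$ for $0\le\xi\le1/2$. So there are at most $\binom ms2^se^{2k}(2\nu)^\mu$ steep vectors of sum $\mu$.

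A vector in the support of $g$ with $u\ge1$ deletions has a steep positive part of sum $T+u$. Its negative part has at most $\binom{m+u-1}{u}$ possibilities. Since $u\le2^u$ and $4\nu\gamma\le4\nu k/m\le1/2$,

$$\sum_z|z^-|\,g(z)\le\binom ms2^se^{2k}(2\nu)^T\sum_{u\ge0}\binom{m+u-1}{u}(4\nu\gamma)^u\le\frac{m^s}{s!}(4\nu)^Te^{(2+8\nu)k}.$$

The vectors $z\ge0$ alone give $\sum_zg(z)\ge\binom{m+T-1}{T}\ge m^T/T!$. Dividing yields

$$\mathbb E|Z^-|\le(T/m)^{T-s}\,(4\nu)^T\,e^{(2+8\nu)k}. \tag{6}$$

We make two choices of parameters.

(a) Suppose $m\ge10^7k$, so that $L\ge16$. Take $s=\lceil k\ln L\rceil$ and $T=2s$. Then $\theta^s\le1/L$, so $\nu=e$ is allowed. Since $T/k\le2\ln L+1$, the logarithm of the right side of (6) is at most

$$-s\Big[L-\ln(2\ln L+1)-2\ln(4e)-\frac{2+8e}{\ln L}\Big].$$

The bracket exceeds $0.7$ at $L=16$ and increases with $L$. Hence $T/2+\mathbb E|Z^-|\le s+1\le k\ln L+2$.

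(b) Fix $\rho$ and let $m\to\infty$. Take $s=\lceil\log_{1/\theta}(2L/\ln L)\rceil$ and $T=s+1$. Then $\nu=\sqrt L$ is allowed, and $T=2\Phi(m)+O_\rho(1)$. The right side of (6) is $m^{-1+o(1)}$.

With Lemma 1, we have established our main upper bound.

THEOREM 2. *In the repeated model, releasing $x+Z$ with $Z$ drawn from (5) satisfies $\rho$-differential identifiability for every integer $T\ge0$. For a suitable $T$ depending only on $m$ and $\rho$, (3) answers every query $f$, of any dimension, with expected error at most*

*(a) $\big(k\ln\ln(m/k)+2\big)\,\mathcal S(f)$, if $m\ge10^7k$;*

*(b) $\big(\Phi(m)+O_\rho(1)\big)\,\mathcal S(f)$, for fixed $\rho$ as $m\to\infty$.*

## 5. TIGHTNESS

### 5.1 Two Tools

The first tool says that the alternatives to a database keep substantial weight even when a few of them are excluded.

LEMMA 3. *Let $p$ be admissible, let $x_i\ge1$, and let $J\subseteq U$ have $|J|\le a<1/\rho$. Then*

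$$\sum_{j\notin J}p(x-e_i+e_j)\ge(1/\rho-a)\,p(x).$$

PROOF. Let $\Sigma$ be the sum over all $j$. By (2), each term is at most $\rho\Sigma$, and $\Sigma\ge p(x)/\rho$. The terms outside $J$ sum to at least $(1-a\rho)\Sigma$. □

Let $f^*$ consist of the $2^N$ counting queries $\sum_{i\in A}x_i$, for $A\subseteq U$. Then $\|f^*(x)-f^*(x')\|_\infty=\operatorname{dist}(x,x')$, and so $\mathcal S(f^*)=1$.

LEMMA 4. *Let $\mathcal G\subseteq\mathcal X$ and let $t\ge0$ be an integer. Suppose that, for every admissible $p$ and every $c\in\mathcal X$,*

$$\sum_{x\in\mathcal G,\ \operatorname{dist}(x,c)\le t}p(x)\le\eta\sum_{x\in\mathcal X}p(x). \tag{7}$$

*Let $x$ be uniform on $\mathcal X$. Then any $\rho$-differentially identifiable mechanism answers $f^*$ with error less than $(t+1)/2$ with probability at most $\eta+\Pr[x\notin\mathcal G]$.*

PROOF. For a given output, the databases on which its error is less than $(t+1)/2$ are within distance $t$ of one another. Map the output to the first such database in a fixed order, or to a fixed database if there is none. Let $p_c(x)$ be the probability of obtaining $c$ on input $x$. Each $p_c$ is admissible, and $\sum_cp_c(x)=1$. Sum (7) over $c$ with $p=p_c$, and divide by $|\mathcal X|$. □

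In the repeated model, call $x$ *$h$-rich* if at least $m/2$ of its entries are at least $h$. For uniform $x$, the probability $\Pr[x_i=v]$ is nonincreasing in $v$, and equals $(m-1)/(n+m-1)\le m/n$ at $v=0$. The expected number of entries below an integer $h$ is thus at most $hm^2/n$. By Markov's inequality,

$$\Pr[x\text{ is not $h$-rich}]\le2hm/n. \tag{8}$$

### 5.2 Distinct Records

THEOREM 3. *In the distinct model, let $n\ge k$ and $\kappa=1/\rho-k+1$, so that $\kappa>0$. Then*

$$\frac{k-1}{2}\Big(1-\frac{(k-1)^2}{\kappa(n-k+2)}\Big)\le\mathcal E\le\frac{k-1}{2}.$$

PROOF. The upper bound is Theorem 1. Fix an admissible $p$ and a database $c$. Let $P_s$ be the sum of $p$ over the databases at distance $s$ from $c$.

Take $x$ at distance $s\le k-2$, and let $i$ be one of the $n-s$ individuals in both $x$ and $c$. Apply Lemma 3 with $J$ the $s+1$ members of $c$ that are missing from $x-e_i$. Every database $x'=x-e_i+e_j$ with $j\notin J$ is at distance $s+1$. It arises from at most $(s+1)^2$ triples $(x,i,j)$, because $i\in c\setminus x'$ and $j\in x'\setminus c$. Therefore

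$$P_{s+1}\ge\frac{(n-s)(1/\rho-s-1)}{(s+1)^2}\,P_s\qquad(0\le s\le k-2). \tag{9}$$

The factor is at least $\kappa(n-k+2)/(k-1)^2$. Summing over $s$ gives (7) with $\mathcal G=\mathcal X$, $t=k-2$, and $\eta$ the reciprocal of this quantity. Lemma 4 completes the proof. □

### 5.3 Repeated Values

Lemma 3 describes a game. In each step we remove a record and forbid a few values, and then a record of any other value is inserted. Starting near a database $c$, we try to leave many values with fewer records than they have in $c$. Each such value can be chosen in about $m$ ways, so the end positions together carry much more weight than the starting positions.

LEMMA 5. *Let $1\le b\le a<1/\rho$ and $h_1\ge\dots\ge h_q\ge1$, where $a$, $b$ and the $h_l$ are integers and*

$$(a+1)h_{l+1}\le(a+1-b)h_l\qquad(1\le l<q). \tag{10}$$

*Put $Q=b\sum_lh_l$ and suppose $t+2Q\le m/4$. In the repeated model, (7) holds with $\mathcal G$ the set of $h_1$-rich databases and*

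$$\eta=\binom{m+t}{t}\Big(\frac{4(t+Q)}{m}\Big)^{bq}\Big(\frac{t+Q}{1/\rho-a}\Big)^{Q}. \tag{11}$$

PROOF. Fix $p$ and $c$. The *deficit* of a value $i$ is $c_i$ minus its current count. Start from $x\in\mathcal G$ with $\operatorname{dist}(x,c)\le t$, and run $q$ phases, comprising $Q$ replacements in all.

*The phases.* At the start of phase $l$, choose a set $A_l$ of $b$ values. Each must satisfy $x_i\ge h_1$, lie in no earlier set, and currently have nonnegative deficit. At most $t+Q$ values have negative deficit, and at most $Q$ lie in earlier sets. So at least $m/4$ values are eligible.

Then remove $h_l$ records of each value in $A_l$, one at a time, in a fixed order. These records exist because no record of these values was removed earlier. After each removal, insert a record of any value outside

$$J=A_l\cup\{i\in A_1\cup\dots\cup A_{l-1}:\ \text{the deficit of $i$ is at most }h_l\}.$$

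*The invariant.* We claim that $|J|\le a$ throughout, and that after phase $l$ every value in $A_1\cup\dots\cup A_l$ has deficit at least $h_l$. Values in $A_l$ receive no insertions during phase $l$, so they end it with deficit at least $h_l$. This settles $l=1$.

For $l\ge2$, values from earlier sets begin the phase with deficit at least $h_{l-1}$. They cannot fall below $h_l$, because they join $J$ on reaching $h_l$. To join $J$, such a value must receive at least $h_{l-1}-h_l$ insertions in this phase. Fewer than $bh_l$ insertions precede any step of the phase, and (10) says that $bh_l\le(a+1-b)(h_{l-1}-h_l)$. So at most $a-b$ earlier values lie in $J$. The claim follows.

*Total weight.* A *history* consists of $x$, the sets $A_1,\dots,A_q$, and the sequence of inserted values. Apply Lemma 3 at every step. The sum of $p(x')$ over all histories starting at $x$, where $x'$ denotes the end position, is at least

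$$\binom{\lceil m/4\rceil}{b}^{q}(1/\rho-a)^Q\,p(x). \tag{12}$$

*Histories with a given end.* Fix $x'$. It is within distance $t+Q$ of $c$, so at most $t+Q$ values have positive deficit in $x'$. By the invariant, every $A_l$ consists of such values. This leaves at most $\binom{t+Q}{b}^q$ choices for the sets, and they determine the histogram $v$ of removed records.

Write $x=c-z^++z^-$, where $z=c-x$ and $|z^+|=|z^-|\le t$. There are at most $\binom{m+t}{t}$ choices for $z^+$. If $w$ is the histogram of inserted records, then

$$z^-+w=x'+v-c+z^+.$$

The right side is now known and has sum at most $t+Q$. Every inserted value lies in its support, so there are at most $(t+Q)^Q$ insertion sequences. The sequence determines $w$, hence $z^-$, and hence $x$.

Thus at most $\binom{t+Q}{b}^q\binom{m+t}{t}(t+Q)^Q$ histories end at $x'$. Sum (12) over the starting positions, and use

$$\binom{t+Q}{b}\Big/\binom{\lceil m/4\rceil}{b}\le\Big(\frac{4(t+Q)}{m}\Big)^b.$$

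This gives (7) with the stated $\eta$. □

THEOREM 4. *In the repeated model, let $n\ge m\ln^2m$.*

*(a) There is an absolute constant $C$ such that, if $\rho\le1/2$ and $m\ge Ck$, then $\mathcal E=\Theta(k\ln\ln(m/k))$, with absolute implied constants.*

*(b) For fixed $\rho\in(0,1)$ and $m\to\infty$, we have $\mathcal E=\Phi(m)+O_\rho(1)$.*

PROOF. The upper bounds are Theorem 2.

(a) Take $b=\max\{1,\lfloor1/(4\rho)\rfloor\}$ and $a=2b-1$. Then $b=\Theta(k)$ and $1/\rho-a\ge1/(2\rho)\ge b$. Put

$$\Lambda=\ln(m/b),\qquad q=2\lfloor\tfrac14\log_2\Lambda\rfloor,\qquad h_l=2^{q-l},\qquad t=bq/2.$$

Condition (10) holds, and $t\le Q\le b\sqrt\Lambda$. For large $C$ we have $q\ge2$ and $t+2Q\le m/4$. The three factors in (11) are at most

$$(2e^{\Lambda+1})^{bq/2},\qquad(8\sqrt\Lambda\,e^{-\Lambda})^{bq},\qquad(2\sqrt\Lambda)^{b\sqrt\Lambda}.$$

Hence $\ln\eta\le bq\,(-\Lambda/2+O(\sqrt\Lambda\ln\Lambda))$, and $\eta\le1/4$ for large $C$. Since $h_1\le\sqrt{\ln m}$, the bound (8) is also at most $1/4$. By Lemma 4, the error is at least $bq/4=\Omega(k\ln\ln(m/k))$ with probability at least $1/2$.

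(b) Take $b=1$ and $a=k-1$, so that (10) reads $h_{l+1}\le\theta h_l$. Let $q$ be the largest integer with

$$k^2\theta^{-q}\le\frac{\ln m}{2\ln\ln m}.$$

Then $q=2\Phi(m)+O_\rho(1)$. Set $h_q=1$, $h_l=\lceil h_{l+1}/\theta\rceil$ and $t=q-1$. We have $h_l\le\sum_{j=0}^{q-l}\theta^{-j}\le k\theta^{-(q-l)}$. It follows that $t<Q\le k^2\theta^{-q}$.

For large $m$, both $t+Q$ and $(t+Q)/(1/\rho-a)$ are at most $\ln m$. The last factor of (11) is then at most $\sqrt m$, so

$$\eta\le(2m)^{q-1}\Big(\frac{4\ln m}{m}\Big)^q\sqrt m\le\frac{(8\ln m)^q}{\sqrt m}=m^{-1/2+o(1)}.$$

The bound (8) is at most $2/\ln m$. Lemma 4 now gives $\mathcal E\ge\frac q2(1-O(1/\ln m))=\Phi(m)-O_\rho(1)$. □

### 5.4 Comparison with Differential Privacy

THEOREM 5. *Let $\rho\le1/2$, and let $\epsilon$ be given by (1). On some database, any $\epsilon$-differentially private mechanism answers $f^*$ with error at least $\Delta/2$ with probability at least $1/2$, where*

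- *$\Delta=\lfloor\sqrt{m/\rho}/8\rfloor$ in the repeated model, provided $n\ge8m$;*
- *$\Delta=\lfloor\min\{\sqrt{n/\rho}/8,\ n/2,\ m/2\}\rfloor$ in the distinct model.*

PROOF. Assume $\Delta\ge1$ and put $t=\Delta-1$. The functions $p_c$ in the proof of Lemma 4 now satisfy $p(x')\ge\gamma p(x)$ for neighboring databases. It suffices to prove (7) for such functions. Note that $\gamma m\ge1/(2\rho)$.

For $x$ within distance $t$ of $c$, consider the neighbors $x'=x-e_i+e_j$ with $i\ne j$, $x_i\le c_i$ and $x_j\ge c_j$. Each is within distance $\Delta$ of $c$ and has $x'_i<c_i$ and $x'_j>c_j$. So each $x'$ arises from at most $\Delta^2$ triples $(x,i,j)$.

In the repeated model, let $\mathcal G$ be the 1-rich databases. Since $\Delta\le m/8$, each $x\in\mathcal G$ has at least $(m/4)(m/2)$ such neighbors. This gives $\eta=8\Delta^2/(\gamma m^2)\le1/4$, and (8) is at most $1/4$.

In the distinct model, let $\mathcal G=\mathcal X$. Each $x$ has at least $(n-t)(m-1-t)\ge nm/4$ such neighbors. This gives $\eta=4\Delta^2/(\gamma nm)\le1/8$. □

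### 5.5 A Given Number of Queries

THEOREM 6. *Fix $\alpha>0$. In the distinct model, suppose $\rho\le1/2$ and $\rho\min\{n,m\}\ge N^\alpha$. Then, for every $d\ge1$,*

$$\mathcal E_d=\Theta_\alpha\Big(\min\big\{(1+d/\epsilon)\,e^{-\epsilon/(d+1)},\ k\big\}\Big).$$

PROOF. Write $\omega=e^{-\epsilon/(d+1)}$. The hypotheses give $\alpha\ln N\le\ln(\rho m)\le\epsilon\le\ln(m-1)\le\ln N$.

*Upper bound.* Theorem 1 gives the term $k$. If $\omega>1/4$, add $K$-norm noise [9] with density proportional to $e^{-\epsilon\|z\|_\infty}$. It is $\epsilon$-differentially private and has expected norm $d/\epsilon$.

If $\omega\le1/4$, add staircase noise [7] with density proportional to $\sum_{l\ge0}\gamma^l\,\mathbf 1[\|z\|_\infty\le4\omega+l]$. A shift of norm at most one changes this density by a factor of at most $e^\epsilon$. Since $\gamma=\omega^{d+1}$ and $4\omega+l\le2^l$, its expected norm is at most

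$$4\omega+(4\omega)^{-d}\sum_{l\ge1}(2\omega)^{l(d+1)}\le6\omega.$$

*First lower bound: $\mathcal E_d\ge\omega/16$.* Let $G=\lceil\omega^{-d}\rceil=\lceil\omega e^\epsilon\rceil\le m-1$. The cube $[1/2,1]^d$ contains $G$ points at pairwise $\ell_\infty$ distance at least $\omega/2$. Fix $y$ and assign these points to $G$ of its candidates. Assign $0$ to all other individuals. Let $f$ be the sum of the assigned vectors over the database, so $\mathcal S(f)\le1$.

Suppose the expected error is always at most $\omega/16$. The open balls of radius $\omega/4$ around the $G$ points are disjoint and at distance at least $1/4$ from the origin. By Markov's inequality, each of the $G$ special worlds gives an output in its own ball with probability at least $3/4$. Each other world gives an output in the union of the balls with probability at most $\omega/4$. Summing (2) over the balls gives

$$\frac{3G}{4\rho}\le G+\frac{(m-1)\omega}{4}\le G+\frac G4\Big(\frac1\rho-1\Big).$$

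This forces $1/\rho\le3/2$, a contradiction.

*Second lower bound.* Put $\beta=\lceil5/\alpha\rceil$ and

$$t=\Big\lfloor\frac1\beta\min\Big\{\frac1\rho-1,\ \frac{d}{4\log_2N}\Big\}\Big\rfloor,\qquad r=\beta t.$$

Assume $t\ge1$. We show that $\mathcal E_d\ge t/2$.

A ball of radius $j$ in $\mathcal X$ has at most $N^{2j}$ members. So a maximal set $\mathcal C$ of databases at pairwise distance at least $2t$ has $|\mathcal C|\ge|\mathcal X|/N^{4t}$. Since $N^{4r}\le2^d$, we can greedily assign colors $\chi(c)\in\{\pm1\}^d$ to $\mathcal C$ so that databases of equal color are more than $2r$ apart. Define

$$f(x)=\sum_{c\in\mathcal C}\chi(c)\max\{0,\ t-\operatorname{dist}(x,c)\}.$$

On any two neighboring databases, at most one $c$ contributes a nonzero term. Hence $\mathcal S(f)\le1$.

Suppose the expected error is always less than $t/2$. Let $p_\chi(x)$ be the probability that the output has sign vector $\chi$. This function is admissible, and $p_{\chi(c)}(c)\ge1/2$ for all $c\in\mathcal C$. Iterating (9) around $c$, and using $r\le1/\rho-1$, gives

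$$P_r\ge\binom nr\binom{1/\rho-1}{r}P_0\ge\frac12\binom nr\ge\frac12(\rho n)^r\ge\frac12N^{5t}.$$

Spheres of radius $r$ around databases of equal color are disjoint. Therefore

$$|\mathcal X|\ge\sum_\chi\sum_xp_\chi(x)\ge\tfrac12|\mathcal C|N^{5t}\ge\tfrac12|\mathcal X|N^t,$$

which is impossible because $N\ge3$.

*Combining the bounds.* If $t\ge1$, then $t=\Omega_\alpha(\min\{1+d/\epsilon,k\})$, and the second bound suffices. If $t=0$, then $d/\epsilon$ or $k$ is $O_\alpha(1)$. Also, $\omega\le1/4$ implies $d/\epsilon<1$. So the claimed rate is $O_\alpha(\omega)$, and the first bound suffices. □

## 6. EXAMPLE

Following the census example of [11], take $n=48{,}842$ distinct individuals from a population of $N=3\times10^8$, and let $\rho=0.015$. Then $k=67$ and $\epsilon\approx15.3$. Table 2 compares three general mechanisms on $d$ queries, each of sensitive range one.

The Laplace mechanism uses scale $d/\epsilon$ in each coordinate, so its expected maximum error is $(d/\epsilon)\sum_{j\le d}1/j$. The entries are computed from the formulas.

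**Table 2: Expected maximum error for $\rho=0.015$**

| $d$ | Laplace [11] | $K$-norm [9] | Theorem 1 |
|---|---|---|---|
| $10$ | $1.9$ | $0.65$ | at most $33$ |
| $10^3$ | $488$ | $65$ | at most $33$ |
| $10^5$ | $7.9\times10^4$ | $6.5\times10^3$ | at most $33$ |

Additive noise gives the better guarantee for a handful of queries. Beyond roughly 500 queries, the 66 dummies give the best guarantee of the three, and it does not degrade as queries are added.

## 7. CONCLUSION

For fixed $\rho$ and large databases, the worst-case cost of answering arbitrarily many queries under differential identifiability is a constant with distinct records, and is doubly logarithmic in $m$ with repeated values. With $\rho\le1/2$, the differentially private route has a cost polynomial in the problem size, so the two definitions are far apart.

This gap is also a caution for policy. Definition 1 constrains only an adversary who knows all but one record and has a uniform prior on the last. Someone who knows no records, and sees the padded database of Theorem 1, learns that each listed individual is present with probability $n/(n+k-1)$. Independent runs can also be compared to expose the dummies, so all queries must be answered from a single draw. A policy that needs protection in these situations must require it separately.

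We have not determined the optimal error for every $d$ in the repeated model, or its dependence on $n$ when $n<m\ln^2m$. We also leave open the running time of exact sampling from (5), and the extension to nonuniform priors.
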